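# How Much Can a Basis Save? The Optimal Trade-off Between Communication and Data Disclosure in Federated Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When a client's $m$ data points span an $r$-dimensional subspace, the Basis Learn technique of Qian, Islamov, Safaryan and Richtárik sends that subspace once and then describes each Hessian by $N=r(r+1)/2$ coefficients. We determine how far any other basis, compressor or encoder can improve on this for logistic regression.

For Hessians of accuracy $2^{-b}$, we find the optimal trade-off between initial and per-iteration communication up to an additive constant independent of $b$. It is a broken line with three vertices, and Basis Learn is the middle one. Saving a further fraction of the Hessian traffic forces the client to disclose the same fraction of the bits of its data. A second pair of matching bounds, with absolute constants, shows that in high dimension a saving of $k$ bits per coefficient costs about $4^kr^2$ initial bits, until this reaches the size of the dataset. For smooth real-valued messages, saving a single float discloses all but $O(r^3)$ of the $mr$ data coordinates. Finally, $2\lceil m/r\rceil+1$ generic Hessians determine the data.

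## 1 Introduction

The problem behind this paper is federated logistic regression,
$$
\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+\frac\lambda2\|x\|^2,\qquad f_i(x)=\frac1m\sum_{j=1}^m\varphi(a_{ij}^\top x),\qquad \varphi(z)=\ln(1+e^{-z}),
$$
with the labels absorbed into the data vectors. Our results concern the link between one client and the server, so we drop the index $i$. In each iteration of Newton's method, the server names a point $x$, and the client with data $A=(a_1,\dots,a_m)$ must convey
$$
\mathbf H(A,x)=\frac1m\sum_{j=1}^m\varphi''(a_j^\top x)\,a_ja_j^\top .
$$

A message sent before training can shorten these replies. It also costs bandwidth and tells the server something about $A$. Qian et al. [1] found a particularly good initial message, the span of the data. We ask whether there is a better one.

### 1.1 Earlier work

NewtonLearn [2] obtains cheap Hessians by giving data points to the server, a device also used in recent decentralized methods [3]. FedNL [4] and its successors [5] compress Hessian corrections instead, and Basis Learn [1] does so in a data-dependent basis. These works give upper bounds.

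Lower bounds are known for compressing an arbitrary vector [6] and for two-party computation with smooth messages [7, 8]. They do not address a data-dependent initial message whose cost is spread over many Hessians. The closest model is the caching problem of Wang, Lim and Gastpar [9]. They give a variational formula for the optimal rates with discrete memoryless sources and evaluate it for independent and for nested components. Hessians at different points are neither.

On the privacy side, Elgabli et al. [10] point out that shared Hessians expose information about the data. Fornasier et al. [11] recover the weights of a shallow network from the span of its Hessians. For generic data with $m\ge N$, that span depends only on the subspace. To our knowledge, the trade-off studied here has not been determined before.

We borrow several tools:

- The high-accuracy bounds use Forster's isotropic position [12] and the Brascamp–Lieb inequalities [13, 14]. Christ et al. [15] used such inequalities to bound data movement in loop nests.
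- The high-dimensional lower bound adapts the Boolean cube construction of Li, Wang and Woodruff [16].
- The matching scheme uses the debiasing method of Rhee and Glynn [17].
- Differentiating along the level sets of a smooth message goes back to Abelson [7].

## 2 Motivation and Contributions

Let the data have rank $r$, with $2\le r\le\min\{m,d\}$, and put
$$
N=\frac{r(r+1)}2,\qquad D=r(d-r),\qquad P=D+mr,\qquad \gamma=\frac{mr}{N}=\frac{2m}{r+1}>1 .
$$
Three implementations of Newton's method serve as landmarks.

### 2.1 Sending nothing in advance

Each Hessian is a symmetric matrix of rank $r$. It is described by $D$ numbers for its range and $N$ numbers for its restriction to that range.

### 2.2 Sending the subspace

The range does not depend on $x$, so it can be sent once. This is the implementation in [1, Section 2.3]. The costs $rd$ and $r^2$ listed there become $D$ and $N$ once the basis is normalized and symmetry is used.

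### 2.3 Sending the data

A dataset of rank $r$ has $P$ parameters. A server that knows them can compute every Hessian itself.

**Table 1.** The three implementations, with costs in floats.

| Initial message | Nothing | Subspace [1] | Data |
|---|---|---|---|
| Initial cost | $0$ | $D$ | $D+mr$ |
| Cost per Hessian | $D+N$ | $N$ | $0$ |
| Parameters hidden after the initial message | $D+mr$ | $mr$ | $0$ |

When $m$ is large, the gap between the last two columns is wide.

> *Is there a summary of the data, much smaller than the data, that makes Hessians substantially cheaper than the subspace does?*

### 2.4 Contributions

**(1) The exact trade-off.** At high accuracy there is no such summary. The three columns of Table 1 are the vertices of the optimal trade-off curve over all encoders, including randomized and discontinuous ones (Theorem 4.1).

**(2) The price in disclosure.** Even with an initial message of unlimited length, a client that saves a fraction $\beta$ of the Hessian traffic of Basis Learn keeps at most a fraction $1-\beta+o(1)$ of its data bits hidden (Theorem 4.2).

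**(3) A law with absolute constants.** In high dimension we determine the optimal cost for every initial budget $S\ge r^2$, up to $O(\log b)$ bits per coefficient when the queries have norm polynomial in $b$. Here a summary does help, but its size is exponential in the number of bits saved per coefficient (Theorem 5.1).

**(4) Real-valued messages.** With smooth messages, the number of parameters that can stay hidden falls from $mr$ to $O(r^3)$ as soon as replies have fewer than $N$ floats (Theorem 6.1). The protection offered by Basis Learn itself ends after about $2m/r$ generic Hessians (Theorem 6.2).

## 3 Hessian Encoding

Logarithms are binary. For matrices, $\|\cdot\|$ is the spectral norm. We write $\mathcal S^r$ for the symmetric $r\times r$ matrices, $\operatorname{Ent}$ for Shannon entropy, and $[\,\cdot\,]_b$ for entrywise rounding to $b$ binary places.

**Definition 3.1.** Fix a class of datasets, a set $X$ of query points and an integer $b\ge1$. In a *$b$-bit scheme*, the client and the server share a random seed $\omega$ independent of the data. The client may also use private randomness.

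1. The client sends an initial message $M$, which depends on $A$.
2. Given $x\in X$, the client sends a binary reply $w$. The possible replies for given $(M,\omega,x)$ form a prefix-free code.
3. From $(M,\omega,x,w)$ the server outputs $\widehat{\mathbf H}$ with $\|\widehat{\mathbf H}-\mathbf H(A,x)\|\le 2^{-b}$.

The scheme has *reply cost* $\ell$ if $\mathbb E|w|\le\ell$ for all $A$ and $x$. It has *initial cost* $S$ if $M$ is a word of a prefix-free code (given $\omega$) and $\mathbb E|M|\le S$ for all $A$.

The maps involved need only be measurable. Thus $M$ may describe any basis or dictionary, or contain the replies to earlier queries. A reply may consist of repeated applications of any compressor to the residual.

Outside Section 5, $X\subset\mathbb R^d$ is any nonempty bounded open set. The class of datasets is the $P$-dimensional manifold $\mathcal D$ of rank-$r$ datasets with entries in $(-1,1)$.

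Choose orthonormal coordinates in which $Y=\{y\in\mathbb R^r:(y,0)\in X\}$ is nonempty. Almost every dataset can be written uniquely as
$$
a_j=\mathbf V\alpha_j,\qquad \mathbf V=\begin{pmatrix}\mathbf I\\ \mathbf Z\end{pmatrix},\qquad \mathbf Z\in\mathbb R^{(d-r)\times r},\quad\alpha_j\in\mathbb R^r .
$$
In this chart,
$$
\mathbf H(A,x)=\mathbf V\,\Gamma(\alpha,\mathbf V^\top x)\,\mathbf V^\top,\qquad \Gamma(\alpha,y)=\frac1m\sum_j\varphi''(\alpha_j^\top y)\,\alpha_j\alpha_j^\top. \tag{1}
$$
For $x=(y,0)$ we have $\mathbf V^\top x=y$. Let $L_y:(\mathbb R^r)^m\to\mathcal S^r$ be the derivative of $\Gamma(\cdot,y)$ at $\alpha$.

Call $\alpha$ *generic* if it satisfies the following conditions, each of which holds almost everywhere:

- **(G1)** Any $r$ of the $\alpha_j$ are linearly independent.
- **(G2)** Any $\min\{m,N\}$ of the matrices $\alpha_j\alpha_j^\top$ are linearly independent.
- **(G3)** The $\alpha_j$ are linearly independent over $\mathbb Q$.

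The next lemma is our main tool. Think of $U$ as the perturbations of the data that the initial message does not detect. The lemma bounds from below the number of directions in which they move the Hessian.

**Lemma 3.2.** *Let $\alpha$ be generic, let $U\subseteq(\mathbb R^r)^m$ be a nonzero subspace, and let $\rho=\rho(U)=\max_{y\in\mathbb R^r}\dim L_yU$.*

*(i) If $\rho<N$, there is an integer $1\le g\le\min\{m,\rho\}$ with $\dim U\le 2\rho\max\{1,g/r\}-g$.*

*(ii) We have $\dim U\le\gamma\rho$, with equality if and only if $U=(\mathbb R^r)^m$.*

## 4 The Trade-off at High Accuracy

Let $\ell^*(S,b)$ be the infimum of the reply costs of $b$-bit schemes with initial cost $S$.

**Theorem 4.1 (Optimal communication).** *There is a constant $C=C(m,r,d,X)$ such that for all $b\ge1$ and $S\ge0$,*
$$
\left|\ \ell^*(S,b)-\max\left\{(D+N)b-S,\ \frac{Pb-S}{\gamma},\ 0\right\}\right|\le C .
$$

In units of $b$ bits, the graph has vertices $(0,D+N)$, $(D,N)$ and $(P,0)$. Up to the Basis Learn vertex, one initial bit saves one bit in every reply. Beyond it, the same saving takes $2m/(r+1)$ initial bits.

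The next theorem places no restriction on $M$, which may contain exact real numbers.

**Theorem 4.2 (Necessary disclosure).** *Let $A$ have any distribution with a density on $\mathcal D$. Every $b$-bit scheme with reply cost $\ell$ satisfies*
$$
\operatorname{Ent}([A]_b\mid M,\omega)\le\gamma\ell+o(b)\qquad(b\to\infty),
$$
*where the term $o(b)$ does not depend on the scheme.*

For $\ell=(1-\beta)Nb$, at most $(1-\beta)mrb+o(b)$ bits of the data remain hidden. Sending the subspace and the first $\beta b$ binary places of every $\alpha_j$ attains this bound.

## 5 The Trade-off in High Dimension

The constant in Theorem 4.1 depends on $m$ and $r$, so that theorem leaves room for savings at moderate accuracy. We now quantify them.

Assume the subspace is known and identify it with $\mathbb R^r$. Consider the datasets and queries with
$$
\|a_j\|^2\le r,\qquad \frac1m\sum_ja_ja_j^\top\preceq\mathbf I,\qquad \|x\|\le\Lambda. \tag{2}
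$$
Let $\ell^\circ(S,b)$ be the optimal reply cost for this class, and define
$$
k(S)=\frac12\log\frac{\min\{S,mr\}}{r^2}+\frac S{mr}.
$$

**Theorem 5.1 (Bits saved per coefficient).** *There is an absolute constant $C$ such that, whenever $b\ge2$, $r\ge4b^2$, $m\ge br$, $S\ge r^2$ and $\Lambda\ge15b^3$,*
$$
(b-k(S))_+-C\log b\ \le\ \frac{\ell^\circ(S,b)}N\ \le\ (b-k(S))_++C\log\Lambda .
$$

Suppose $\Lambda$ is polynomial in $b$. Up to $O(\log b)$ bits, the optimal saving per coefficient is then $\min\{b,k(S)\}$. While $S\le mr$, each additional bit saved multiplies the initial cost by about four. After that, each additional bit costs $mr$ initial bits, which is the slope found in Theorem 4.1.

## 6 Real-Valued Messages

Table 1 of [1] counts floats. This requires some regularity, since one real number can encode many. A *smooth $(S,s)$-scheme* on a nonempty open set $O\subseteq\mathcal D$ consists of maps $\sigma:O\to\mathbb R^S$, maps $w_x:O\to\mathbb R^s$ and decoders $\Delta_x$, all of class $C^1$, such that
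$$
\mathbf H(A,x)=\Delta_x(\sigma(A),w_x(A))\qquad(A\in O,\ x\in X).
$$
Both $O$ and $X$ may be arbitrarily small. Operations such as Top-$K$ or truncated singular value decomposition, which are smooth away from ties, are therefore allowed. So are bases that depend on $x$.

**Theorem 6.1 (The cost of saving one float).** *Let $1\le s<N$ and put*
$$
u(s)=2s\max\left\{1,\frac{\min\{m,s\}}r\right\}\le\frac{r(r+1)^2}2 .
$$
*In every smooth $(S,s)$-scheme, $\dim\ker d\sigma(A)\le u(s)$ for almost every $A\in O$. In particular, $S\ge P-u(s)$. Conversely, there is a smooth $(S,s)$-scheme on an open set of full measure with $S\le P-u(s)/24$.*

With $s=N$, Basis Learn hides $mr$ parameters. With $s=N-1$, the number of hidden parameters is bounded independently of $m$.

The replies disclose information too.

**Theorem 6.2 (Hessians determine the data).** *Let $T=2\lceil m/r\rceil+1$. For almost every $(A,x_1,\dots,x_T)\in\mathcal D\times X^T$, every dataset in $\mathcal D$ with the same Hessians as $A$ at $x_1,\dots,x_T$ equals $A$ up to the order and signs of its points.*

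A dimension count shows that $T\ge mr/N=2m/(r+1)$ is necessary. For generic data of the size of the a1a experiment in [1], where $m=100$ and $r\approx64$, five Hessians suffice. The two-matrix step in the proof is the classical simultaneous diagonalization argument [18].

## 7 Extensions

The lower bounds of Section 4 also apply to methods that never form a Hessian but make a quadratically convergent step in one round.

Let $f_A$ be the client's loss. Suppose the rest of the objective is $\frac12\|\cdot-z\|^2$, where $z\in\mathbb R^d$ is known only to the server, and let $x^*$ minimize the sum.

**Proposition 7.1.** *Fix $K\ge1$. Suppose a method exchanges messages as in Definition 3.1, with reply cost $\ell$, and the server outputs a point $x^+$ such that, for all $A$, $x$ and $z$,*
$$
\|x^+-x^*\|\le K\big(\|x-x^*\|^2+4^{-b}\big)\qquad\text{whenever }\|x-x^*\|\le1/K .
$$
*Then there is a $b$-bit scheme with the same initial message and reply cost $\ell+C(m,r,d,X,K)$.*

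Our bounds concern the cost of one round. They do not bound the total communication of methods that work with coarse Hessian estimates over many rounds, such as BL1–BL3 in [1]. The disclosure statements are information-theoretic and do not supply an efficient reconstruction algorithm. Theorem 6.2 concerns almost all query points, and makes no claim about a particular trajectory.

# Appendix

Throughout, $\varepsilon=2^{-b}$ and $u\odot v=uv^\top+vu^\top$.

## A Proof of Lemma 3.2

We use Forster's theorem [12]. If $g\ge r$ vectors $\alpha_j\in\mathbb R^r$ satisfy (G1), there is an invertible $\mathbf R$ such that the unit vectors $v_j=\mathbf R\alpha_j/\|\mathbf R\alpha_j\|$ satisfy $\sum_jv_jv_j^\top=(g/r)\mathbf I$.

The first three steps simplify $L_yU$ by taking limits, which cannot increase rank.

**Step 1: independent weights.** With $\kappa_j=\exp(\alpha_j^\top y)$,
$$
mL_yu=\sum_j\left[\frac{\kappa_j}{(1+\kappa_j)^2}\,u_j\odot\alpha_j+\frac{\kappa_j(1-\kappa_j)}{(1+\kappa_j)^3}(u_j^\top y)\,\alpha_j\alpha_j^\top\right].
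$$
Take a minor of order $\rho+1$ of this map restricted to $U$, and clear denominators. The result is a polynomial in $(\kappa,y)$ that vanishes under the substitution $\kappa_j=\exp(\alpha_j^\top y)$.

By (G3), distinct monomials in $\kappa$ become distinct exponentials, and these are linearly independent over the polynomials in $y$. So the polynomial is zero, and the rank is at most $\rho$ even when $\kappa$ and $y$ vary independently.

Replace $\kappa$ by $\tau\kappa$, divide by $\tau$, and let $\tau\to0$. For all $\kappa$ and $y$, the map
$$
K_{\kappa,y}u=\sum_j\kappa_jK^j_yu_j,\qquad K_y^jv=v\odot\alpha_j+(v^\top y)\,\alpha_j\alpha_j^\top, \tag{3}
$$
has rank at most $\rho$ on $U$.

**Step 2: separating the data points.** Let $U_j=\{u_j:u\in U,\ u_1=\dots=u_{j-1}=0\}$. Then $\sum_j\dim U_j=\dim U$.

Take $\kappa_i=\tau^i$. If $u_1=\dots=u_{j-1}=0$, then $\tau^{-j}K_{\kappa,y}u\to K_y^ju_j$ as $\tau\to0$. Hence $\dim\sum_jK_y^jU_j\le\rho$ for every $y$.

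**Step 3: removing $y$.** Let $J=\{j:U_j\neq0\}$ and $g=|J|$. Choose a vector $e$ that is orthogonal to no $\alpha_j$ and to no $U_j$ with $j\in J$. Put $y=e/\tau$.

If $v\perp e$, then $K_y^jv=v\odot\alpha_j$. Otherwise $\tau K_y^jv$ tends to a nonzero multiple of $\alpha_j\alpha_j^\top$. Therefore
$$
\mathcal I=\sum_{j\in J}W_j\odot\alpha_j,\qquad W_j=(U_j\cap e^\perp)\oplus\mathbb R\alpha_j,
$$
has dimension at most $\rho$. Moreover, $\dim W_j=\dim U_j$ and $\alpha_j\alpha_j^\top\in\mathcal I$ for $j\in J$. If $\rho<N$, then (G2) gives $g\le\rho$.

**Step 4: a trace estimate.** If $g\ge r$, apply Forster's theorem to $(\alpha_j)_{j\in J}$. If $g<r$, choose $\mathbf R$ so that the $v_j$ are orthonormal. In both cases $\sum_{j\in J}v_jv_j^\top\preceq\max\{1,g/r\}\,\mathbf I$.

Let $(\mathbf X_l)$ be a Frobenius-orthonormal basis of $\mathcal I'=\mathbf R\mathcal I\mathbf R^\top$. Let $\Pi_j$ be the orthogonal projection of $\mathcal S^r$ onto $\mathbb R^r\odot v_j$. Computing in a basis that begins with $v_j$ gives
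$$
\|\Pi_j\mathbf X\|_{\rm F}^2=2\|\mathbf Xv_j\|^2-(v_j^\top\mathbf Xv_j)^2 .
$$
Since $v_jv_j^\top\in\mathcal I'$, we have $\sum_l(v_j^\top\mathbf X_lv_j)^2=1$. The dimension of the intersection of two subspaces is at most the trace of the product of their projections, so
$$
\dim U_j\le\dim\big(\mathcal I'\cap(\mathbb R^r\odot v_j)\big)\le\sum_l\|\Pi_j\mathbf X_l\|_{\rm F}^2=2\sum_l\|\mathbf X_lv_j\|^2-1 .
$$
Summing over $j\in J$ proves (i).

**Step 5: proof of (ii).** The map $L_0$ is onto because the $\alpha_j$ span $\mathbb R^r$. So equality holds for the whole space. Now let $U$ be proper.

If $\rho=N$, then $\dim U<mr=\gamma\rho$. If $\rho<N$ and $g\ge r$, then
$$
\dim U\le g\left(\frac{2\rho}r-1\right)<\frac{2g\rho}{r+1}\le\gamma\rho .
$$
If $\rho<N$ and $g<r$, the bounds $\dim U\le2\rho-g$ and $\dim U\le gr$ give $\dim U\le2r\rho/(r+1)\le\gamma\rho$. Equality would force $\dim U=gr$ and $\rho=g(r+1)/2$. But then every $W_j$ is $\mathbb R^r$, and $\dim\mathcal I=gr-\binom g2>g(r+1)/2$, a contradiction. ∎

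## B Proofs for Section 4

Constants in this section may depend on $m,r,d,X$ and on the neighborhoods chosen. They do not depend on $b$ or on the scheme.

We use the following combination of the finiteness criterion in [13] with [14, Theorem 1.1].

**Brascamp–Lieb inequality.** *Let $\Gamma_1,\dots,\Gamma_T$ be $C^2$ maps from a neighborhood of $\alpha^0\in\mathbb R^{mr}$ to $\mathbb R^N$, with surjective derivatives $L_t$ at $\alpha^0$. Let $\theta\in(0,1]$ satisfy $\theta TN=mr$, and suppose $\dim U\le\theta\sum_t\dim L_tU$ for every subspace $U$. Then there are a neighborhood $\mathcal U$ of $\alpha^0$ and a constant $C$ such that, for all integrable $f_t\ge0$,*
$$
\int_{\mathcal U}\prod_tf_t(\Gamma_t(\alpha))^\theta\,d\alpha\le C\prod_t\left(\int f_t\right)^\theta. \tag{4}
$$

### B.1 Lemmas

**Lemma B.1.** *For generic $\alpha^0$ there are $y_1,\dots,y_T\in Y$ such that the maps $\Gamma_t=\Gamma(\cdot,y_t)$ satisfy these hypotheses with $\theta=\gamma/T$.*

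*Proof.* Dimensions take finitely many values. So by Lemma 3.2(ii) there is $\eta>0$ with $(1-2\eta)\gamma\rho(U)\ge\dim U$ for every nonzero proper subspace $U$.

Let $y$ be uniform on $Y$. By analyticity, $L_y$ is almost surely onto, and $\dim L_yU_0=\rho(U_0)$ almost surely for each fixed $U_0$. Choose a compact set $Y_0\subset Y$ of probability at least $1-\eta$ on which this equality holds. By lower semicontinuity of rank, $\dim L_yU\ge\rho(U_0)$ for all $y\in Y_0$ and all $U$ in a neighborhood of $U_0$ in its Grassmannian.

Finitely many such neighborhoods cover all nonzero proper subspaces. By the law of large numbers, there are $T\ge\gamma$ points $y_t$, each with $L_{y_t}$ onto, such that each of the finitely many sets $Y_0$ contains at least $(1-2\eta)T$ of them. This gives the dimension condition for proper subspaces. For the whole space it follows from surjectivity. ∎

**Lemma B.2.** *Almost every dataset in $\mathcal D$ has a neighborhood $\Omega$ with the following property. For every random $A$ with values in $\Omega$ and every $b$-bit scheme with reply cost $\ell$,*
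$$
\operatorname{Ent}([A]_b\mid M,\omega)\le\gamma\ell+C .
$$

*Proof.* Let the dataset be $(\mathbf Z^0,\alpha^0)$ with $\alpha^0$ generic. Take $y_t$ from Lemma B.1 and put $x_t=(y_t,0)$.

Choose small balls $\mathcal Z$ around $\mathbf Z^0$ and $\mathcal U$ around $\alpha^0$ such that (4) holds and each $\Gamma_t$ is a submersion on the closure of $\mathcal U$. We also arrange that the values of the $\Gamma_t$ lie in a compact set $\mathcal K$ of positive definite matrices. Let $\Omega$ be a neighborhood with compact closure in $\mathcal Z\times\mathcal U$. We may assume $\varepsilon$ is small, since otherwise $[A]_b$ takes boundedly many values.

The first block column of $\mathbf V\mathbf G\mathbf V^\top$ consists of $\mathbf G$ and $\mathbf Z\mathbf G$. Hence
$$
(\mathbf Z,\mathbf G)\mapsto\mathbf V\mathbf G\mathbf V^\top\quad\text{is bi-Lipschitz on }\mathcal Z\times\mathcal K. \tag{5}
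$$

Fix $(M,\omega)$, and let $\widehat{\mathbf H}_{t,w}$ be the output for query $x_t$ and reply $w$. Let $\lambda_t(A)$ be the least length of a reply $w$ with $\|\widehat{\mathbf H}_{t,w}-\mathbf H(A,x_t)\|\le\varepsilon$, or $\infty$ if there is none. For each rounding cell $c$ that meets $\Omega$, put
$$
\pi(c)=\max_{A\in c\cap\Omega}2^{-\theta\sum_t\lambda_t(A)} .
$$
We claim that $\sum_c\pi(c)\le C$.

Around a maximizer in each cell, take the ball of radius $\varepsilon$ in the coordinates $(\mathbf Z,\alpha)$. These balls lie in $\mathcal Z\times\mathcal U$ and have bounded overlap. On each ball, every $\mathbf H(\cdot,x_t)$ is within $C_1\varepsilon$ of its value at the center. Define
$$
f_t(\mathbf Z,\mathbf G)=\sum_w2^{-|w|}\,\mathbf 1\Big[\mathbf G\in\mathcal K,\ \|\mathbf V\mathbf G\mathbf V^\top-\widehat{\mathbf H}_{t,w}\|\le(C_1+1)\varepsilon\Big].
$$
On the ball belonging to $c$ we have $\prod_tf_t(\mathbf Z,\Gamma_t(\alpha))^\theta\ge\pi(c)$.

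By (5), each indicator is supported on a subset of $\mathcal Z\times\mathcal K$ of diameter $O(\varepsilon)$. By Kraft's inequality, $F_t(\mathbf Z)=\int f_t(\mathbf Z,\mathbf G)\,d\mathbf G$ therefore satisfies
$$
F_t\le C\varepsilon^N,\qquad\int_{\mathcal Z}F_t\le C\varepsilon^{N+D}.
$$
Apply (4) for each $\mathbf Z$, and then Hölder's inequality:
$$
\varepsilon^P\sum_c\pi(c)\le C\int_{\mathcal Z}\prod_tF_t^{\gamma/T}\le C\prod_t\left(\int_{\mathcal Z}F_t^\gamma\right)^{1/T}\le C\varepsilon^{N(\gamma-1)}\varepsilon^{N+D}=C\varepsilon^P .
$$
This proves the claim.

The actual reply $w_t$ to $x_t$ has length at least $\lambda_t(A)$. Gibbs' inequality now gives
$$
\operatorname{Ent}([A]_b\mid M,\omega)\le\mathbb E\big[-\log\pi([A]_b)\big]+C\le\theta\sum_t\mathbb E|w_t|+C\le\gamma\ell+C.\qquad∎
$$

### B.2 Proof of Theorem 4.1

**Lower bound.** Let $(\mathbf Z,\alpha)$ be uniform on a set $\Omega$ from Lemma B.2. Each rounding cell has probability $O(\varepsilon^P)$, so $\operatorname{Ent}([A]_b)\ge Pb-C$. Since $\operatorname{Ent}(M\mid\omega)\le S$, the lemma gives
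$$
S+\gamma\ell\ge Pb-C .
$$

Because $\Gamma_1$ is a submersion, $(\mathbf Z,\Gamma_1(\alpha))$ has a bounded density. By (5), $\operatorname{Ent}([\mathbf H(A,x_1)]_b)\ge(D+N)b-C$. Given $(M,\omega,w_1)$, this rounded matrix takes boundedly many values. Hence
$$
S+\ell\ge(D+N)b-C .
$$

**Upper bound.** Choose a maximal $r\times r$ minor of a basis of the data subspace. By Cramer's rule, after a permutation of the original coordinates, (1) holds with all entries of $\mathbf Z$ and $\alpha$ in $[-1,1]$. The permutation costs $O(1)$ bits. The maps in (1) are Lipschitz on bounded sets, uniformly in $x\in X$. For an integer $0\le i\le b$, consider two schemes.

1. The initial message contains $\mathbf Z$ to $i$ places. The reply refines $\mathbf Z$ to $b+O(1)$ places and gives $\Gamma(\alpha,\mathbf V^\top x)$ to $b+O(1)$ places. The costs are $Di+O(1)$ and $(D+N)b-Di+O(1)$.
2. The initial message contains $\mathbf Z$ to $b+O(1)$ places and $\alpha$ to $i$ places. The server can then compute $\Gamma$ with error $O(2^{-i})$, and the reply gives the correction. The costs are $Db+mri+O(1)$ and $N(b-i)+O(1)$.

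The claimed formula is $1$-Lipschitz in $S$, and these schemes realize it within $O(1)$ at initial costs spaced $O(1)$ apart. If $S$ is too small for all of them, use scheme 1 with $i=0$ and move its initial message into the reply. ∎

### B.3 Proof of Theorem 4.2

Countably many neighborhoods from Lemma B.2 cover almost all of $\mathcal D$. Given $\eta>0$, choose finitely many whose union has probability at least $1-\eta$. Let $J$ be the index of the first one containing $A$, with $J=0$ if there is none.

Condition on $J$. Use Lemma B.2 when $J\ne0$, and the trivial entropy bound $md(b+2)$ when $J=0$. This gives
$$
\operatorname{Ent}([A]_b\mid M,\omega)\le\operatorname{Ent}(J)+\gamma\ell+C_\eta+\eta\,md(b+2).
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## C Proofs for Section 5

All constants in this section are absolute, and $k=k(S)$. Volumes refer to the Frobenius inner product. A Euclidean ball of radius $R$ in dimension $Q$ has volume at most $(CR/\sqrt Q)^Q$.

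### C.1 A lemma

**Lemma C.1.** *In any $Q$-dimensional linear space of $q\times q$ matrices, the unit ball of the spectral norm has volume at least $(4\sqrt q)^{-Q}$.*

*Proof.* A standard Gaussian element of the space is a conditional expectation of a standard Gaussian $q\times q$ matrix. Its expected spectral norm is therefore at most $2\sqrt q$. So the ball of radius $4\sqrt q$ has Gaussian measure at least $1/2$. The Gaussian density is at most $1/2$, so this ball has volume at least $1$. ∎

### C.2 Proof of the lower bound in Theorem 5.1

Raising $S$ to $br^2$ increases $k$ by $O(\log b)$, so assume $S\ge br^2$. We may also assume $k\le b$. Then $n_0=\min\{S,mr\}/r^2$ lies in $[b,4^b]$.

**Parameters.** Let $p$ be the largest even integer with $2^{p-2}\le n_0/b$. Put
$$
h=\lfloor n_0/2^{p-1}\rfloor,\qquad n=h2^{p-1},\qquad q=r-p-h-1 .
$$
The dataset will consist of $n$ blocks of $q$ points. The hypotheses give
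$$
2\le p\le2b,\qquad1\le h<2b,\qquad n\le n_0\le(1+4/b)n,\qquad q\ge(1-1/b)r,\qquad nq\le m .
$$

**Selecting blocks.** Index the blocks by pairs $\beta=(z,i)$, where $z\in\{\pm1\}^p$, $z_1=1$ and $1\le i\le h$. Define vectors in $\mathbb Z^{p+h}$ and an $n\times n$ matrix by
$$
c_\beta=(z,e_i),\qquad y_\beta=\big(z,(p+1)(\mathbf 1-e_i)\big),\qquad\mathbf W_{t\beta}=\mathbf 1[y_t^\top c_\beta=0].
$$
The matrix $\mathbf W$ is block diagonal, with $h$ copies of the symmetric matrix $(\mathbf 1[z^\top z'=0])_{z,z'}$.

The characters of even degree form an eigenbasis of this matrix. For degree $2j$ and $p=2v$, the eigenvalue is half the coefficient of $\tau^v$ in $(1-\tau)^{2j}(1+\tau)^{2v-2j}$. By the symmetry of Krawtchouk polynomials, that coefficient has absolute value
$$
\frac{\binom{2v}v\binom vj}{\binom{2v}{2j}}=\frac{\binom{2j}j\binom{2v-2j}{v-j}}{\binom vj}\ge\frac{2^{v}}{(p+1)^2}.
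$$
Since $2^p\ge n/b$, the least singular value satisfies
$$
\sigma_{\min}(\mathbf W)\ge b^{-C}\sqrt n. \tag{6}
$$

**Two matrices identify a block.** Partition $\{1,\dots,q\}$ into $b$ classes of size at most $\lceil q/b\rceil$. For $l$ in class $j$, choose $\xi_l\in[0,1]$ with $\varphi''(\xi_l)=\frac14-\frac j{20b}$. This is possible because $\varphi''(1)<\frac15$. For $\tau\in\{0,1\}$ put $\mathbf D_\tau=\operatorname{diag}(\varphi''(\tau\xi_l))$, so that $\mathbf D_0=\mathbf I/4$.

Let $\mathcal E$ be the space of $q\times q$ matrices whose $(j,l)$ entry vanishes whenever $j$ and $l$ are in the same class. Its dimension $Q$ is at least $q^2-q\lceil q/b\rceil$. Hence
$$
Q\ge q^2/4,\qquad(1-C/b)N\le Q/2\le N. \tag{7}
$$

Let $\delta=1/(40b)$ and $\mathcal B=\{\mathbf E\in\mathcal E:\|\mathbf E\|\le\delta\}$. Define $\Psi_\tau(\mathbf E)=(\mathbf I+\mathbf E)\mathbf D_\tau(\mathbf I+\mathbf E)^\top$. For $\mathbf E,\mathbf E'\in\mathcal B$ and $\mathbf F=\mathbf E-\mathbf E'$,
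$$
\Psi_\tau(\mathbf E)-\Psi_\tau(\mathbf E')=\mathbf F\mathbf D_\tau+\mathbf D_\tau\mathbf F^\top+\mathbf R_\tau,\qquad\|\mathbf R_\tau\|_{\rm F}\le\tfrac\delta2\|\mathbf F\|_{\rm F}.
$$
Multiply the identity for $\tau=0$ on the left by $4\mathbf D_1$, which has norm at most $1$, and subtract it from the identity for $\tau=1$. The linear terms leave $\mathbf F\mathbf D_1-\mathbf D_1\mathbf F$. Its Frobenius norm is at least $2\delta\|\mathbf F\|_{\rm F}$, because $\mathbf F\in\mathcal E$. Thus
$$
\sum_{\tau\in\{0,1\}}\|\Psi_\tau(\mathbf E)-\Psi_\tau(\mathbf E')\|_{\rm F}\ge\delta\|\mathbf E-\mathbf E'\|_{\rm F}. \tag{8}
$$

**The dataset.** Draw the $\mathbf E_\beta$ independently and uniformly from $\mathcal B$. Take the points
$$
a_{\beta,l}=\tfrac13\big(c_\beta,\ \xi_l,\ \sqrt q\,(\mathbf I+\mathbf E_\beta)e_l\big)\in\mathbb R^r,\qquad1\le l\le q .
$$
Repeat each point $\lfloor m/(nq)\rfloor$ times and fill the dataset with zeros. The nonzero points form a fraction $\nu\in[\frac12,1]$ of it.

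Clearly $\|a_{\beta,l}\|^2\le r$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Splitting the points into $z$, $e_i$, $\xi_l$ and the last $q$ coordinates bounds the second moment matrix by $\frac{1+1+1+4}9\mathbf I$. So the data satisfy (2).

**The queries.** Use the $2n$ points $x_{t,\tau}=3((b+1)y_t,\tau,0)$, each of norm at most $15b^3$. We have
$$
a_{\beta,l}^\top x_{t,\tau}=(b+1)\,y_t^\top c_\beta+\tau\xi_l .
$$
If $\mathbf W_{t\beta}=0$, this has absolute value at least $b$, and the weight $\varphi''$ is at most $e^{-b}\le\varepsilon$. Hence the lower right $q\times q$ block of $\mathbf H(A,x_{t,\tau})$ is within $\varepsilon$, in spectral norm, of
$$
\frac\nu{9n}\sum_\beta\mathbf W_{t\beta}\Psi_\tau(\mathbf E_\beta). \tag{9}
$$

**Counting information.** Fix $\omega$. Suppose two tuples $(\mathbf E_\beta)$ and $(\mathbf E_\beta')$ can produce the same initial message and the same $2n$ replies. Their matrices (9) then differ by at most $4\varepsilon\sqrt q$ in Frobenius norm. By (6) and (8),
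$$
\Big(\sum_\beta\|\mathbf E_\beta-\mathbf E'_\beta\|_{\rm F}^2\Big)^{1/2}\le b^Cn\varepsilon\sqrt q .
$$
So the messages confine the tuple to a subset of $\mathcal E^n$ of volume at most $(b^C\varepsilon\sqrt{n/q})^{nQ}$. By Lemma C.1, the tuple is uniform on a set of volume at least $(\delta/(4\sqrt q))^{nQ}$.

The mutual information between the tuple and the messages is at least the logarithm of the ratio of these volumes. It is at most the expected total length of the messages. Therefore
$$
S+2n\ell\ge nQ\left(b-\tfrac12\log n_0-C\log b\right).
$$
Finally, since $S/(mr)\le k\le b$,
$$
\frac S{2n}\le N\left(1+\frac4b\right)\max\left\{1,\frac S{mr}\right\}\le N\left(\frac S{mr}+C\right).
$$
Together with (7), these bounds give $\ell\ge N(b-k-C\log b)$. ∎

### C.3 Proof of the upper bound in Theorem 5.1

We first construct an initial message from which both parties can compute a symmetric predictor $\widetilde{\mathbf H}(x)$ with
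$$
\mathbb E\|\widetilde{\mathbf H}(x)-\mathbf H(A,x)\|_{\rm F}\le C\Lambda2^{-k}\sqrt r\qquad(\|x\|\le\Lambda). \tag{10}
$$

**Encoding one point.** Let $\psi(a)=\varphi''(a^\top x)aa^\top$. Using the shared seed, draw independent $\zeta_i$ uniformly from $[0,1]^r$. Let $a^{(i)}$ be the point of the grid $2^{-i}(\mathbb Z^r+\zeta_i)$ nearest to $a$.

The error $a^{(i)}-a$ is uniform on a centered cube of side $2^{-i}$. So its norm is at most $2^{-i}\sqrt r$, and $\mathbb E((a^{(i)}-a)^\top x)^2\le4^{-i}\Lambda^2$. Since $\varphi''$ and $\varphi'''$ are bounded,
$$
\mathbb E\|\psi(a^{(i)})-\psi(a)\|_{\rm F}^2\le Cr^2\Lambda^24^{-i}.
$$

Fix an integer $j\ge0$. Draw an independent shared integer $J\ge j$ with $\mathbb P(J\ge i)=2^{j-i}$ for $i\ge j$, and send $a^{(j)},\dots,a^{(J)}$. A volume bound shows that $a^{(j)}$ takes $r(j+C)$ bits. Each later point takes $2r$ bits given its predecessor. So the expected length is at most $r(j+C_0)$ for a constant $C_0\ge1$.

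For every $x$, the estimate
$$
\widetilde\psi=\psi(a^{(j)})+\sum_{i=j+1}^J2^{i-j}\big(\psi(a^{(i)})-\psi(a^{(i-1)})\big)
$$
has mean $\psi(a)$, because averaging over $J$ gives a telescoping series. By Minkowski's inequality, its root mean square error is at most
$$
Cr\Lambda\sum_{i\ge j}2^{(i-j)/2}2^{-i}\le Cr\Lambda2^{-j}.
$$

**Encoding the dataset.** There are three cases.

- If $S\ge C_0mr$, encode all points independently with $j=\lfloor S/(mr)-C_0\rfloor$ and average the estimates. The expected error is at most $Cr\Lambda2^{-j}/\sqrt m$.
- If $C_0r\le S<C_0mr$, encode $\lfloor S/(C_0r)\rfloor$ independent uniform samples from the data with $j=0$, and average. The expected error is at most $Cr\Lambda\sqrt{r/S}$.
- If $S<C_0r$, then $k=O(1)$ and we take $\widetilde{\mathbf H}=0$.

In each case (10) holds.

**The reply.** Fix a maximal subset of $\mathcal S^r$ that is $\varepsilon$-separated in spectral norm, and list it by increasing Frobenius norm. The client sends the index $\iota$ of an element within $\varepsilon$ of $\mathbf H-\widetilde{\mathbf H}$. Lemma C.1 and a comparison of volumes give
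$$
\iota\le C^N\left(1+\frac{\|\mathbf H-\widetilde{\mathbf H}\|_{\rm F}}{\varepsilon\sqrt r}\right)^N .
$$
The Elias code for integers uses at most $\log\iota+2\log(1+\log\iota)+1$ bits. By Jensen's inequality, (10) and $b\le\Lambda$, the expected length is at most $N((b-k)_++C\log\Lambda)$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Let $A=(\mathbf Z,\alpha)\in O$ with $\alpha$ generic, and let $U=\ker d\sigma(A)$. By the chain rule, the derivative of $\mathbf H(\cdot,x)$ has rank at most $s$ on $U$.

The map in (5) is an immersion. So for every $y\in Y$, the map $(\dot{\mathbf Z},v)\mapsto(\dot{\mathbf Z},L_yv)$ has rank at most $s$ on $U$. Let $U_0=\{v:(0,v)\in U\}$. By analyticity, $\rho(U_0)$ is attained in $Y$. Therefore
$$
(\dim U-\dim U_0)+\rho(U_0)\le s<N .
$$
Lemma 3.2(i) gives $\dim U_0\le2\rho(U_0)\max\{1,\min\{m,s\}/r\}$, which is also true if $U_0=0$. It follows that $\dim U\le u(s)$.

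For the converse, suppose first that $s<2r$. Withhold $s$ coordinates of $\alpha$ from the initial message and send them in each reply. This hides $s\ge u(s)/4$ parameters.

If $s\ge2r$, let $g=\min\{m,\lfloor s/2\rfloor\}$ and $h=\lfloor s/(2r)\rfloor$. Withhold the last $h$ coordinates of $\alpha_1,\dots,\alpha_g$, and send all other parameters in advance. The reply contains $a_1^\top x,\dots,a_g^\top x$ and the last $h$ rows of $\Gamma(\alpha,\mathbf V^\top x)$. This is at most $g+hr\le s$ floats.

The server now knows every weight $\varphi''(a_j^\top x)$, so it can compute the remaining block of $\Gamma$. The number of withheld parameters is $gh\ge s\min\{m,s\}/(12r)=u(s)/24$. ∎

### D.2 Proof of Theorem 6.2

The range of any one Hessian determines $\mathbf Z$. By Fubini's theorem, it suffices to prove the claim for $\Gamma$ and almost every $(\alpha,y_1,\dots,y_T)$. Let $\Phi(\alpha)=(\Gamma(\alpha,y_t))_{t<T}$.

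**The derivative of $\Phi$ is injective almost everywhere.** Fix a generic $\alpha$. Apply Step 1 of Appendix A with the variables $\kappa_{tj}=\exp(\alpha_j^\top y_t)$. It shows that the maximal rank of $d\Phi$ over the $y_t$ is at least the rank of the stacked map $(K_{\kappa_t,0})_{t<T}$ from (3), for any choice of weights.

Split the points into $\lceil m/r\rceil$ groups of size at most $r$, and assign two values of $t$ to each group. For the first value, use weight $1$ on the group. For the second, use distinct weights on the group. Set all other weights to zero.

By (G1), we can choose a basis in which the points of a given group are standard basis vectors. Let $\mathbf U$ be the $r\times r$ matrix whose columns are their perturbations, padded with zero columns. An element of the kernel satisfies
$$
\mathbf U+\mathbf U^\top=0,\qquad\mathbf U\mathbf D+\mathbf D\mathbf U^\top=0,
$$
where $\mathbf D$ is diagonal with distinct entries. So $\mathbf U$ is skew-symmetric and commutes with $\mathbf D$, which forces $\mathbf U=0$. By analyticity, $d\Phi$ is injective for almost every $(\alpha,y_1,\dots,y_{T-1})$.

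**Almost every fiber is countable.** Fix $y_1,\dots,y_{T-1}$ such that the set $\Sigma$ where $d\Phi$ is not injective is null. By the area formula, $\Phi(\Sigma)$ has zero $mr$-dimensional Hausdorff measure. Off $\Sigma$, the map $\Phi$ is locally bi-Lipschitz. Hence $\Phi(\alpha)\notin\Phi(\Sigma)$ for almost every $\alpha$. The fiber through such an $\alpha$ consists of isolated points, so it is countable.

**One more Hessian separates the fiber.** Let $\alpha'$ belong to this fiber. By analyticity, either $\Gamma(\alpha',y_T)\ne\Gamma(\alpha,y_T)$ for almost every $y_T$, or $\Gamma(\alpha',\cdot)=\Gamma(\alpha,\cdot)$ identically.

In the second case, expand $\tau\mapsto v^\top\Gamma(\alpha,\tau v)v$ at zero. The derivatives $\varphi^{(2i)}(0)$, $i\ge1$, are all nonzero, as the series for $\tanh$ shows. Hence
$$
\sum_j(\alpha_j^\top v)^{2i}=\sum_j(\alpha_j'^\top v)^{2i}\qquad\text{for all }i\ge1\text{ and all }v .
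$$
For each $v$, the numbers $(\alpha_j^\top v)^2$ and $(\alpha_j'^\top v)^2$ therefore agree up to a permutation. Finitely many proper algebraic sets cannot cover $\mathbb R^r$, so one permutation works for all $v$. Thus $\alpha'$ equals $\alpha$ up to order and signs. ∎

## E Proof of Proposition 7.1

We may assume $\varepsilon$ is small, since otherwise the Hessian can be sent with $O(1)$ bits. Let $F_A=\nabla f_A+\mathrm{id}$ and $G_A=F_A^{-1}$, so that $x^*=G_A(z)$. The maps $G_A$ are $1$-Lipschitz and have uniformly bounded second derivatives.

Append to the reply the cell containing $F_A(x)$ in a fixed grid whose cells have diameter $1/(2K)$. This takes $O(1)$ bits. Suppose that, for the same seed, $A$ and $A'$ can produce the same initial message and the same extended reply at $x$. Then they lead to the same $x^+$ for every $z$.

Put $z_0=F_A(x)$ and $\delta=\|G_{A'}(z_0)-x\|$. The appended bits ensure $\delta\le1/(2K)$. The guarantee at $z_0$ gives $\delta\le K\delta^2+2K\varepsilon^2$, so $\delta\le4K\varepsilon^2$.

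For $\|z-z_0\|\le\varepsilon$, both minimizers are now within $2\varepsilon$ of $x$. The guarantee gives $\|G_A(z)-G_{A'}(z)\|=O(\varepsilon^2)$ on this ball. By Taylor's theorem, the derivatives of $G_A$ and $G_{A'}$ at $z_0$ differ by $O(\varepsilon)$. These derivatives are
$$
\big(\mathbf I+\mathbf H(A,x)\big)^{-1}\quad\text{and}\quad\big(\mathbf I+\mathbf H(A',G_{A'}(z_0))\big)^{-1}.
$$
It follows that $\|\mathbf H(A,x)-\mathbf H(A',x)\|=O(\varepsilon)$. The messages therefore determine the Hessian within $O(\varepsilon)$, and $O(1)$ further bits reduce the error to $\varepsilon$. ∎
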